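# Wait for Robustness: The Sixth-Root Price of Delay in Fault-Tolerant Asynchronous ML

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what delays cost in asynchronous Byzantine-robust convex learning when the models that the server hands out must themselves be good. Without faults, delays affect only lower-order terms. With a bounded fraction of Byzantine updates, the rate of Dahan and Levy (2024) has a leading term of order $K/\sqrt T$, where $K$ measures how much a worker's delay varies. We prove that, for the average excess loss of the served models, the optimal factor is $K^{1/6}$, up to powers of $\log K$. The lower bound covers all algorithms and needs only a constant number of workers, one of them Byzantine. A new algorithm matches it. We also find the full trade-off with the loss of the final model: a delay-free final rate is attainable, but it forces a factor of $\sqrt K$ on the served models.

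## 1 Introduction

In asynchronous training, a parameter server answers each arriving worker with a model and does not wait for the others. When all workers are honest, this is asymptotically free. Delays enter the excess loss through terms of order $1/T$, and the statistical term $1/\sqrt T$ is unchanged (Dekel et al., 2012; Arjevani et al., 2020). Even the lower-order terms need not depend on the maximal delay (Aviv et al., 2021; Mishchenko et al., 2022).

Byzantine workers, who may report anything, complicate this picture. Dahan and Levy (2024) proposed to bound the fraction $\lambda$ of Byzantine *updates*, and obtained a vanishing, dimension-free rate. For fixed $\lambda$ and $m$ workers, its leading term is

$$\frac{D\sqrt m\,(\sigma+K\sigma_LD)}{\sqrt T}.$$

Here $D$ is the diameter, $\sigma$ and $\sigma_L$ measure the noise, and $K$ bounds the ratio between a worker's largest and smallest delay. The delay thus *multiplies* the statistical term. We ask whether it has to.

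The answer depends on which models must be good. Their server follows the AnyTime scheme (Cutkosky, 2019): the model that it sends to the workers is also its current solution. A system needs this property if it uses its model while training it. We measure it by the *served loss*, the average excess loss of all models sent out. This is also the quantity that standard analyses of SGD bound before averaging the iterates.

**Contributions.** We find the optimal dependence of the served loss on the delay.

- **A lower bound.** Every algorithm has served loss $\tilde\Omega(K^{1/6}/\sqrt T)$, however large $T$ is. For $\lambda>1/3$, four workers suffice. The same bound holds with the maximal delay in place of $K$.
- **A matching algorithm.** For every $\lambda<1/2$, we replace $K$ in the term above by $K^{1/6}\log 2K$. With no assumption on delays, the optimal served loss is $\tilde\Theta(T^{-1/3})$.
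- **The optimal trade-off.** For $1\le\kappa\le K^{1/6}$, a final loss of $\kappa/\sqrt T$ costs a served loss of $\tilde\Theta(\sqrt K/(\kappa^2\sqrt T))$.

| | Final loss | Served loss |
|---|---|---|
| No faults | $1/\sqrt T$ | $1/\sqrt T$ |
| Bound of Dahan and Levy (2024) | $K/\sqrt T$ | $K/\sqrt T$ |
| Best served loss (this paper) | $K^{1/6}/\sqrt T$ | $K^{1/6}/\sqrt T$ |
| Best final loss (this paper) | $1/\sqrt T$ | $K^{1/2}/\sqrt T$ |

*Table 1: Leading terms, with all other parameters fixed and logarithms omitted.*

**Related Work.** Lower bounds for synchronous Byzantine learning appear in Alistarh et al. (2018), Karimireddy et al. (2021) and Shi et al. (2025). Dong et al. (2023) study regret in that setting. Asynchronous defenses use trusted data (Xie et al., 2020), buffers (Yang and Li, 2023) or down-weighting of fast workers (Otsuka et al., 2026), and their guarantees contain non-vanishing terms. We know of no earlier lower bound in which Byzantine faults make the delay multiply the statistical term.

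We borrow several ideas. A conflict between cumulative and final error is known for bandits (Bubeck et al., 2009). Our hard function is a Nesterov-type chain with flat links, as in Woodworth and Srebro (2016). Our algorithm uses anchored gradient differences (Johnson and Zhang, 2013), running sums of inner products to expose liars (Alistarh et al., 2018), and the weighted medians of Dahan and Levy (2024).

## 2 Setting

We minimize a convex function $f(x)=\mathbb E_{z\sim\mathcal D}f(x;z)$, defined on $\mathbb R^d$, over a compact convex set $\mathcal K$ of diameter at most $D$. Let $x^*$ be a minimizer and $\Delta(x)=f(x)-f(x^*)$.

**Asynchronous Training.** All $m$ workers start from a given $x_0\in\mathcal K$. At iteration $t\in[T]$, one worker delivers a report, and the server *serves* it a model $x_t\in\mathcal K$. An honest report consists of the gradients of $f(\cdot;z)$, for one fresh sample $z$, at the last two models that the worker received. The momenta of Dahan and Levy can be computed from such reports. An algorithm is any rule, possibly randomized, for choosing $x_t$ from the past. We score it by

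$$\mathrm{Served}=\frac1T\sum_{t=1}^T\mathbb E\Delta(x_t),\qquad \mathrm{Final}=\mathbb E\Delta(x_T).$$

**Asynchronous Byzantine Framework.** The arrival order and the set of Byzantine workers are unknown and fixed in advance. Byzantine reports may depend on the instance and on the whole past.

**Assumptions.** For all $x,y\in\mathcal K$ and some $\sigma_L\le L$, $\lambda\in(0,1/2)$ and integer $\tau\ge2$:

1. **Smooth samples.** Each $f(\cdot;z)$ is $L$-smooth on $\mathbb R^d$.
2. **Bounded variance.** $\mathbb E\|\nabla f(x;z)-\nabla f(x)\|^2\le\sigma^2$.
3. **Bounded smoothness variance.** The variance of $\nabla f(x;z)-\nabla f(y;z)$ is at most $\sigma_L^2\|x-y\|^2$.
4. **Bounded Byzantine iterations.** For every $t$, at most $\lambda t$ of the first $t$ reports are Byzantine.
5. **Bounded delay.** Every worker arrives in every window of $\tau$ consecutive iterations.

**Notation.** We write $G^*=\|\nabla f(x^*)\|$, $H=G^*D+LD^2$ and $\nu=\min\{\sigma,\sigma_LD\}$. Then $\Delta\le H$ on $\mathcal K$. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log\tau$.

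**Remark 2.1 (The parameters $\tau$ and $K$).** Dahan and Levy define a worker's delay as the time since its second-last arrival, and require it to stay within a factor $K$ of its minimum. Assumption 5 implies this with $K=2\tau$, so our lower bound holds in their model. Our upper bound holds under their assumption with $\tau=O(Km)$ (Appendix B.4).

## 3 A Lower Bound for Robust Training

A fast worker can supply many samples while the others are almost silent. If it lies, the others notice only what their few samples can resolve. The next theorem shows that no algorithm avoids this difficulty.

**Theorem 3.1.** *Fix $\lambda$ and $m>1+1/\lambda$. There are $c_0,\tau_0>0$, depending only on $\lambda$ and $m$, with the following property. Let $T\ge\tau\ge\tau_0$ and $1\le\kappa\le\tau^{1/6}$, and let $D,\sigma$ and $\sigma_L\le L$ be positive. For every algorithm there is an instance satisfying Assumptions 1–5 and $G^*\le LD$ on which either*

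*(i) all workers are honest, and*
$$\min\{\mathrm{Final},\mathrm{Served}\}\ge\frac{c_0}{\log^{11}\tau}\cdot\frac{\nu D\kappa}{\sqrt T};$$

*(ii) or one worker is Byzantine, and*
$$\mathrm{Served}\ge\frac{c_0}{\log^{11}\tau}\cdot\frac{\nu D\sqrt\tau}{\kappa^2\sqrt T}.$$

*In particular, $\kappa=\tau^{1/6}$ gives $\mathrm{Served}=\tilde\Omega(\nu D\tau^{1/6}/\sqrt T)$.*

*Proof Sketch.* The full proof is in Appendix A. We ignore logarithms and scale factors.

1. Workers take turns in $O(\log\tau)$ long bursts. Each burst is short enough for its owner to be Byzantine. During a burst, the others supply only $T/\tau$ samples.
2. The objective descends with slope $\rho=\kappa/\sqrt T$ along a hidden path in a binary tree. To learn the next stretch of the path, the server must serve $1/\rho^2$ models at the end of the known stretch.
3. The owner of the burst may be concealing a wall of slope $g=\sqrt{\tau/T}$ at that place. The others cannot detect it now, and earlier they did not know where to look.
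4. A server that does not advance loses $\rho$ per iteration. A server that advances loses $g/\rho^2$ in total when the wall is there. ∎

**Remark 3.1.** The bound holds even if the server knows the arrival order and knows one honest worker. The noise is bounded, and the dimension depends on $\tau$ but not on $T$.

**Remark 3.2 (No faults).** If all workers are known to be honest, the server can hold each model for $2m$ iterations, which yields at least $m$ fresh gradients. Mini-batch SGD then has served loss $O(\sigma D/\sqrt T+Hm/T)$ for every $\tau$, as in Dekel et al. (2012).

## 4 Asynchronous Audited Training

Our server usually serves an *incumbent* model $y$. It lets a few random workers run a limited number of SGD steps, and has all workers audit a sample of these steps. A *median* below is a weighted geometric median, that is, a minimizer of the weighted sum of distances. Missing values are replaced by $0$.

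**Probes and Lanes.** Let $\hat g$ estimate $\nabla f(y)$. To *probe* a worker at $x$, the server serves it $y,x,y$ at three consecutive arrivals. From the third report it computes
$$\hat g+\nabla f(x;z)-\nabla f(y;z).$$
The server runs $\ell$ tasks, called *lanes*, in parallel. Within each stage of the algorithm, it cuts each worker's arrivals into triples and deals them to the lanes in rotation. A requested probe thus ends within $3\ell+2\le5\ell$ arrivals of that worker. At unused arrivals, and at iteration $T$, the server serves $y$.

**Parameters.** Given $\kappa\in[\sqrt m,\sqrt{m\tau}]$, set
$$\gamma=\tfrac{1-2\lambda}8,\quad C=\lceil1/\gamma\rceil,\quad\delta=\tfrac1{4C^3},\quad\ell=\lceil\log_{4/3}(1/\delta)\rceil,\quad b=\lceil m\tau/\kappa^2\rceil,\quad h=\Big\lceil\tfrac{\ln(3\ell\tau/\delta)}{2\gamma^2}\Big\rceil.$$
A cycle that starts after iteration $n$ uses
$$u=\Big\lfloor\frac{\gamma n}m\Big\rfloor,\quad N=\Big\lfloor\frac{ub}{10\ell\tau}\Big\rfloor,\quad\eta=\min\Big\{\frac1{2L},\frac D{2\nu\sqrt N}\Big\},\quad\theta=60H+\frac{32\nu D}\gamma\sqrt{\frac Nb}.$$
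Any known upper bound may be used for $H$.

**Algorithm 1: Audited SGD**

Start with $y=x_0$ and $n=n_0:=\lceil40\ell\kappa^2/\gamma\rceil$. Repeat the following cycle of three stages, multiplying $n$ by $C^3$ after each cycle.

1. **Anchor**, in iterations $(n,Cn]$. Serve $y$. For each worker, average the gradients at $y$ in its reports of this stage, omitting the first. Let $\hat g$ be the median of these averages, weighted by arrivals in the stage.
2. **Propose**, in iterations $(Cn,C^2n]$. Each lane independently draws a uniform iteration of the stage. The worker arriving then becomes its *leader*. Set $w_1=y$, and for $j=1,\dots,N$:
   - Probe the leader at $w_j$ to get $g_j$, and set $w_{j+1}=\Pi_{\mathcal K}(w_j-\eta g_j)$.
   - If $j=rb<N$ for an integer $r$, hold an *audit*. Draw $p_r$ uniformly from the block $w_{j-b+1},\dots,w_j$. Probe every worker $i$ at $p_r$ to get $g^{(i)}_r$, waiting $5\ell\tau$ iterations for the answers. Let $S_r$ be the median of the sums $S^{(i)}_r=\sum_{q\le r}\langle g^{(i)}_q,p_q-y\rangle$, weighted by arrivals in $[n]$. Abort the lane if $S_r>\theta$.

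   The lane's *candidate* is $\bar w=\frac1N\sum_{j\le N}w_j$. If the lane aborts or the stage ends first, its candidate is $y$.
3. **Select**, in iterations $(C^2n,C^3n]$. Draw $h$ independent uniform iterations of the stage. The workers arriving then are *judges*, weighted by the number of times they are drawn. From its earliest drawn iteration on, probe each judge in each lane at $y+\frac jN(\bar w-y)$ for $j\in[N]$. Its score for $\bar w$ is the average inner product of its answers with $\bar w-y$. Give $y$ the score $0$. The new incumbent is the point, among $y$ and the candidates, with the lowest median score.

**Theorem 4.1.** *Under Assumptions 1–5, for $T\ge2$ and $\kappa\in[\sqrt m,\sqrt{m\tau}]$, Algorithm 1 satisfies*
$$\mathrm{Final}\le O\Big(\frac{D(\sigma\sqrt m+\nu\kappa)}{\sqrt T}+\frac{H\kappa^2}T\Big),$$
$$\mathrm{Served}\le O\Big(\frac D{\sqrt T}\Big(\sigma\sqrt m+\nu\kappa+\frac{\nu\sqrt{m\tau}\log\tau}{\kappa^2}\Big)+\frac{H\log T}T\Big(\kappa^2+\frac{m\tau\log\tau}{\kappa^2}\Big)\Big).$$
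*The constants depend only on $\lambda$.*

*Proof Sketch.* The full proof is in Appendix B. An honest leader takes $N\approx n/\kappa^2$ steps and reaches accuracy $\nu D/\sqrt N$. There is time for $N/b\approx n/(m\tau)$ audits, which limit the extra loss caused by a lying leader to $\nu D\sqrt{b/N}$ per step. The first quantity is paid at all $n$ iterations, and the second at only $O(N\log\tau)$ of them. ∎

Together, the two theorems identify the optimal rates.

**Theorem 4.2 (Optimal Dependence on the Delay).** *Fix $\lambda$, $m>1+1/\lambda$, and positive $D,\sigma$ and $\sigma_L\le L$. Consider instances of any dimension with $G^*\le LD$, and let $T\ge\tau\ge\tau_0$. The minimax served loss is*
$$\tilde\Theta\big(\tau^{1/6}/\sqrt T\big).$$
*For $1\le\kappa\le\tau^{1/6}$, the best served loss compatible with a guarantee $\mathrm{Final}=\tilde O(\kappa/\sqrt T)$ is $\tilde\Theta(\sqrt\tau/(\kappa^2\sqrt T))$.*

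*Proof.* For the upper bounds, use Theorem 4.1 with parameter $\kappa\sqrt m$. All terms are absorbed, since $\kappa^3\le\sqrt\tau$ and $\sqrt{\tau/T}\log T=O(\log\tau)$.

The first lower bound is Theorem 3.1 at $\tau^{1/6}$. For the second, let $\kappa'$ exceed $\kappa$ by a polylogarithmic factor large enough to exclude case (i). If $\kappa'\le\tau^{1/6}$, case (ii) gives the claim. Otherwise the first lower bound does. ∎

Assumption 5 is vacuous for $\tau=T+1$. The optimal served loss under arbitrary delays is therefore $\tilde\Theta(T^{-1/3})$.

**Remark 4.1 (Comparison with Dahan and Levy).** With step size $1/(4LT)$, the proof of their Theorem 4.2 bounds each $\mathbb E\Delta(x_t)$ by their rate at horizon $t$ plus $O(LD^2T/t^2)$. After capping at $H$ and averaging, their served loss has leading term $O((H+D\sqrt m(\sigma+K\sigma_LD))/\sqrt T)$. Theorem 4.1 with $\tau=O(Km)$ and $\kappa=\max\{\sqrt m,(m\tau)^{1/6}\}$ has leading term
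$$O\Big(\frac{D\sqrt m\,(\sigma+\nu K^{1/6}\log2K)}{\sqrt T}\Big).$$
By Theorem 3.1, no aggregator, weighting or momentum can lower the exponent $1/6$.

**Remark 4.2 (Scope).** The served loss counts every model sent out, including those that a Byzantine worker collects. This is the relevant measure when the server's model is in use throughout training. If only the final model matters, $\kappa=\sqrt m$ removes the delay from the rate altogether.

## Conclusions and Future Work

Under a budget on Byzantine updates, asynchrony has a cost that persists as $T\to\infty$. The served models lose a factor of $K^{1/6}$, and protecting the final model raises this factor to $\sqrt K$.

Our bounds match for fixed $m$ and $\lambda$. We have not determined the joint dependence on these parameters and the delay. The logarithmic factors in Theorem 3.1 are large, so it identifies an exponent and does not predict behavior at moderate delays. Algorithm 1 needs the problem parameters, and it needs the arrival order to be independent of its coins. Removing these requirements, and treating strongly convex and non-convex losses, remain open.

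## Appendix A: Lower Bound Analysis

Constants in this appendix depend on $\lambda$ and $m$, and $\tau$ is sufficiently large. Rescaling the domain preserves $\sigma D$, $\sigma_LD^2$ and $LD^2$, so we take $D=\sqrt2$.

### A.1 The Arrival Order

Let $\beta=\frac12(\lambda-\frac1{m-1})>0$ and $M_0=\lceil2T/(\beta\tau)\rceil\le3T/(\beta\tau)$. Define
$$t_0=0,\qquad t_1=M_0,\qquad t_{r+1}=\min\{T,\;t_r+\lfloor\beta t_r\rfloor\}\quad(r\ge1).$$
Let $R$ be the first index with $t_R=T$. Since $\beta t_1\ge2$, we have $\lfloor\beta t_r\rfloor\ge\beta t_r/2$, and so $R=O(\log\tau)$.

*Epoch* $r$ is the interval $(t_{r-1},t_r]$. Worker 1 owns epoch 1, and workers $2,\dots,m$ own the later epochs in rotation. The iterations $j\tau-i+1$, for $j\ge1$, are *reserved* for worker $i$. Every other iteration goes to the owner of its epoch. Assumption 5 holds, and at most $mM_0$ iterations are reserved.

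**Lemma A.1.** *Each worker $i\ge2$ makes at most $\lambda t$ of the first $t$ reports.*

*Proof.* Its reserved iterations number at most $2t/\tau\le\beta t$. Its latest epoch that has begun by time $t$ contributes at most $\beta t$. Each of its earlier epochs is followed, before time $t$, by $m-2$ epochs of other owners that are at least as long. These earlier epochs therefore contribute at most $t/(m-1)$. The total is at most $\lambda t$. ∎

### A.2 The Objectives

Set
$$k=\lceil2\log_2\tau\rceil,\quad J=kR,\quad c=\frac1{16J^2},\quad a=\frac{c\nu}{10},$$
$$M=\lceil T/\kappa^2\rceil,\quad\rho=(4JM)^{-1/2},\quad g=(8JmM_0)^{-1/2}.$$
We have $J=O(\log^2\tau)$ and $M/M_0\ge\beta\tau^{2/3}/3$. For large $\tau$, therefore,
$$M_0\le\min\{M,T/2\},\qquad\rho\le cg/4,\qquad\frac6{c\tau}\le\frac1{16R^2}.\tag{1}$$

Index the coordinates by the nodes of a complete binary tree of depth $J$, with root $v_0$ and parent map $p$. Let $\mathcal K=\{x\ge0:\sum_vx_v\le1\}$, and let the initial model be $0$. Let $\phi$ be the convex function that equals $0$ for $s\le0$, equals $s^2/(2c)$ on $[0,c]$, and equals $s-c/2$ for $s\ge c$.

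A sample $z$ consists of independent signs $Z_v,W_v\in\{\pm1\}$, and
$$f(x;z)=a\Big[-\rho x_{v_0}+\sum_{v\ne v_0}\Big(Z_v\,\phi(x_{p(v)}-x_v-2c)+W_v\,\phi(x_v-c)\Big)\Big].$$
For a root-to-leaf path $\pi=(v_0,\dots,v_J)$, let $V_r=\{v_j:j\ge kr\}$. We use the following distributions.

- Under $\mathcal D_\pi$, the signs $Z_{v_1},\dots,Z_{v_J}$ have mean $\rho$, and all others have mean $0$.
- For $1\le r<R$, the distribution $\mathcal D^r_\pi$ is the same, except that $W_v$ has mean $g$ for $v\in V_r$.

A model $x$ *touches* $v$ if $x_v>c$, and *enters* $v$ if $x_v>2c$. It touches or enters a set if it does so for some member. A model touches fewer than $1/c$ nodes and enters fewer than $1/(2c)$.

The gradient at $x\in\mathcal K$ involves $W_v$ only if $x$ touches $v$, and $Z_v$ only if $x$ enters $p(v)$. We regard a report as flipping only the signs that its two models involve in this way.

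**Lemma A.2.** *These objectives are convex and satisfy Assumptions 1–3 and $G^*\le LD$. Moreover:*

*(a) under $\mathcal D_\pi$, a model that does not touch $v_J$ has $\Delta\ge a\rho/(4J)$;*

*(b) under $\mathcal D^r_\pi$, a model that enters $V_r$ has $\Delta\ge acg/4$.*

*Proof.* All signs have nonnegative means, so $f$ is convex. The derivative $\phi'$ is $(1/c)$-Lipschitz, and the Laplacian of the tree has norm at most $6$. Each sample is therefore smooth with constant $7a/c=0.7\nu\le\sigma_L$. This gives Assumptions 1 and 3.

Since $0\le\phi'\le1$ and the signs are independent, the gradient variance is at most $a^2(4\cdot\frac1{2c}+\frac1c)\le\sigma^2$. Also, $G^*\le\|\nabla f(0)\|+0.7\nu\sqrt2\le\nu\le LD$.

For (a), we use $\phi(s)\ge s-c/2$ and telescope along the path:
$$f(x)\ge-a\rho\,(x_{v_J}+2.5Jc)\ge-\frac{a\rho}{4J}.$$
The point that puts mass $1/(J+1)$ on each node of $\pi$ has value at most $-a\rho/(2J)$.

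For (b), we have $f(x)\ge a(gc/2-\rho)\ge acg/4$ by (1), whereas $f(0)=0$. ∎

### A.3 Proof of Theorem 3.1

**Lemma A.3.** *Let two laws $P,Q$ of a finite sequential experiment differ only in certain marked sign flips, where the past determines whether a flip is marked. Suppose that marked flips have mean $0$ under one law and mean $\mu\in(0,1/2]$ under the other. If at most $n\le1/(2\mu^2)$ marked flips occur on an event $E$, then $P(E)^2\le3Q(E)$.*

*Proof.* Let $\Lambda$ be the product of the likelihood ratios of the first $n$ marked flips, or of all of them if there are fewer. Then $P(E)=\mathbb E_Q[\Lambda\mathbf 1_E]$. Each factor has conditional second moment $1+\mu^2$ or $1/(1-\mu^2)$ under $Q$. Hence $\mathbb E_Q\Lambda^2\le(1+2\mu^2)^n\le3$, and Cauchy–Schwarz gives the claim. ∎

Let $P$ be the law of the run when $\pi$ is uniform, the distribution is $\mathcal D_\pi$, and all workers are honest. We include $\pi$ and the server's coins at the start of the experiment. Define the following events.

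- $A_r$, for $1\le r\le R$: at most $M_0$ of $x_1,\dots,x_{t_r}$ touch $V_r$, and $x_{t_r}$ does not.
- $B_r$, for $0\le r<R$: at most $M$ of $x_1,\dots,x_{t_{r+1}}$ enter $V_r$.

In Steps 1 and 2 we stop the experiment after iteration $t_{r+1}$. We use the fact that each served model appears in at most two reports.

**Step 1: progress requires many models that enter $V_r$.** Let $P_r$ be the same as $P$, except that $Z_{v_j}$ has mean $0$ for $j>kr$. Mark the flips of these signs. A report has at most $J$ marked flips, and has none unless one of its models enters $V_r$. On $B_r$ there are thus at most $2JM=1/(2\rho^2)$ marked flips.

Under $P_r$, given $v_0,\dots,v_{kr}$, the served models are independent of the rest of the path. A fixed node then lies in $V_{r+1}$ with probability at most $2^{-k}$. So each model touches $V_{r+1}$ with probability at most $2^{-k}/c$. By Markov's inequality,
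$$P_r(A_{r+1}^c)\le\Big(\frac T{M_0}+1\Big)\frac{2^{-k}}c\le\frac2{c\tau}.$$
Lemma A.3 and (1) now give
$$P(B_r\setminus A_{r+1})\le\frac1{4R}.\tag{2}$$

**Step 2: the server cannot rule out a wall.** For $1\le r<R$, let $Q_r$ be the following law. The path is uniform and the distribution is $\mathcal D^r_\pi$. The owner of epoch $r+1$ is Byzantine, and throughout the run it follows the protocol with samples from $\mathcal D_\pi$. Lemma A.1 gives Assumption 4.

The laws $P$ and $Q_r$ differ only in the flips of $W_v$, for $v\in V_r$, by the other workers. Mark these flips. Up to iteration $t_{r+1}$, the other workers receive models only at iterations $t\le t_r$ or at reserved iterations. On $A_r$, at most $M_0+mM_0\le2mM_0$ of these models touch $V_r$. There are thus at most $4JmM_0=1/(2g^2)$ marked flips. By Lemma A.3,
$$P(A_r\setminus B_r)^2\le3\,Q_r(B_r^c).\tag{3}$$

**Step 3: the two cases.** The event $B_0$ always holds, since $t_1\le M$. Consider the first event that fails in the sequence $B_0,A_1,B_1,\dots,B_{R-1},A_R$. By (2),
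$$P(A_R^c)\le\frac14+\sum_{r=1}^{R-1}P(A_r\setminus B_r).$$

Suppose that $P(A_R)\ge1/2$. On $A_R$, the final model and at least $T/2$ served models do not touch $v_J$. By Lemma A.2(a) and $M\le2T/\kappa^2$,
$$\min\{\mathrm{Final},\mathrm{Served}\}\ge\frac{a\rho}{16J}=\Omega\Big(\frac{\nu\kappa}{J^{3.5}\sqrt T}\Big)$$
for any path $\pi$ with $P(A_R\mid\pi)\ge1/2$. This is case (i).

Otherwise, some $r$ has $P(A_r\setminus B_r)\ge1/(4R)$. By (3), $Q_r(B_r^c\mid\pi)\ge1/(48R^2)$ for some $\pi$. On that instance, Lemma A.2(b) gives
$$\mathrm{Served}\ge\frac1{48R^2}\cdot\frac MT\cdot\frac{acg}4=\Omega\Big(\frac{\nu\sqrt\tau}{R^2J^{4.5}\kappa^2\sqrt T}\Big).$$
Since $R^2J^{4.5}=O(\log^{11}\tau)$, this is case (ii). ∎

## Appendix B: Audited SGD Analysis

Constants in this appendix depend only on $\lambda$. For $n\ge n_0$, the definitions give
$$u=\Theta(n/m),\quad N=\Theta(n/\kappa^2),\quad b\le\tau,\quad N/b\le n/(m\tau),\quad mN\le n.\tag{4}$$

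### B.1 Medians and the Anchor

The first lemma is the standard argument for the geometric median; compare Lemma C.1 of Dahan and Levy (2024).

**Lemma B.1.** *Let $\hat a$ be a median of points $a_i$ with weights $\omega_i$ that sum to $1$. If a set $S$ has weight at least $\frac12+\gamma$, then every point $a$ satisfies*
$$\|\hat a-a\|\le\gamma^{-1}\sum_{i\in S}\omega_i\|a_i-a\|.$$

*Proof.* By minimality and the triangle inequality,
$$0\ge\sum_i\omega_i(\|\hat a-a_i\|-\|a-a_i\|)\ge2\gamma\|\hat a-a\|-2\sum_{i\in S}\omega_i\|a_i-a\|.\qquad∎$$

Call an iteration *good* if its worker is honest and arrives at least $u$ more times in the same stage.

**Lemma B.2.** *At least a fraction $\frac12+2\gamma$ of a complete stage is good.*

*Proof.* The Byzantine fraction of the stage is at most $\lambda C/(C-1)\le\lambda+\gamma$. The last $u$ arrivals of all workers number at most $mu\le\gamma n$, and the stage has length at least $n$. Finally, $1-\lambda-2\gamma=\frac12+2\gamma$. ∎

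Let $e=\hat g-\nabla f(y)$. Apply Lemma B.1 to the workers that have a good iteration in the Anchor stage. Each of them averages at least $u$ samples, so
$$\mathbb E\|e\|\le\frac\sigma{\gamma\sqrt u}=O\big(\sigma\sqrt{m/n}\big).\tag{5}$$

Define $F(x)=f(x)+\langle e,x\rangle$, let $w^*$ minimize $F$ on $\mathcal K$, and put $\Gamma=F-F(w^*)$. Then
$$|\Gamma-\Delta|\le D\|e\|\quad\text{on }\mathcal K.\tag{6}$$
An honest probe at $x$ has mean $\nabla F(x)$ and variance at most $\min\{4\sigma^2,\sigma_L^2D^2\}\le4\nu^2$.

### B.2 One Cycle

In this subsection we condition on the history up to the end of the Anchor stage. We assume $D\|e\|\le H$, so that $\Gamma\le2H$.

For a given lane, define
$$Y(w)=\langle\nabla F(w),w-y\rangle\ge\Gamma(w)-\Gamma(y),\qquad U_r=\sum_{q\le r}Y(p_q).$$
Let $\omega_i$ be worker $i$'s share of the first $n$ iterations, and put
$$\mathcal E=\gamma^{-1}\sum_{i\text{ honest}}\omega_i\max_r|S^{(i)}_r-U_r|.$$
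Maxima over $r$ range over $0$ and the completed audits. By Assumption 5, every worker answers an audit in time, so Lemma B.1 gives $|S_r-U_r|\le\mathcal E$.

For honest $i$, the process $S^{(i)}_r-U_r$ is a martingale, whatever the leader does. It has at most $N/b$ increments, each of variance at most $4\nu^2D^2$. Doob's $L^2$ inequality yields
$$\mathbb E\mathcal E\le\frac{4\nu D}\gamma\sqrt{N/b}.\tag{7}$$

**Lemma B.3 (Any Leader).** *In every lane, the audit points drawn and the points at which the leader is probed satisfy*
$$\mathbb E\sum_r\Gamma(p_r)\le\frac Nb\Gamma(y)+2\theta,\qquad\mathbb E\sum_j\Gamma(w_j)\le N\Gamma(y)+2b\theta.$$
*The candidate satisfies $\mathbb E\Gamma(\bar w)\le2\Gamma(y)+2b\theta/N$.*

*Proof.* Every audit except possibly the last is completed and passed, and a passed audit has $U_r\le\theta+\mathcal E$. Therefore
$$\sum_r\Gamma(p_r)\le\frac Nb\Gamma(y)+\theta+\mathcal E+2H.$$
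Given the past, $p_r$ is uniform in its block. So the expected sum of $\Gamma$ over the audited blocks is $b\,\mathbb E\sum_r\Gamma(p_r)$. At most $b$ further points $w_j$ are probed, and they add at most $2bH$. The first two claims follow because $\mathbb E\mathcal E+4H\le\theta$. By convexity, $\Gamma(\bar w)\le\Gamma(y)+\frac1N\sum_j\Gamma(w_j)$, which gives the third. ∎

**Lemma B.4 (A Good Leader).** *Let $V=3H+7\nu D\sqrt N$. After a complete Propose stage, with probability at least $1-\delta$, some candidate has $\Gamma(\bar w)\le4V/N$.*

*Proof.* Fix a lane whose drawn iteration is good. Consider its run with the abort rule switched off; the actual run is a prefix of this one. The run spans at most $5\ell N+5\ell\tau N/b\le u$ arrivals of the leader, so it ends within the stage.

*The SGD steps.* Put $\xi_j=g_j-\nabla F(w_j)$ and $d_j=w_j-w_{j+1}$, and fix $x\in\mathcal K$. Smoothness, the projection step and Young's inequality give, in turn,
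$$\langle\nabla F(w_j),d_j\rangle\le F(w_j)-F(w_{j+1})+\tfrac L2\|d_j\|^2,$$
$$\langle g_j,w_{j+1}-x\rangle\le\tfrac1{2\eta}\big(\|w_j-x\|^2-\|w_{j+1}-x\|^2-\|d_j\|^2\big),$$
$$\langle\xi_j,d_j\rangle\le\eta\|\xi_j\|^2+\tfrac1{4\eta}\|d_j\|^2.$$
The left sides add up to $\langle g_j,w_j-x\rangle$. Since $\eta\le1/(2L)$, the terms in $\|d_j\|^2$ have a nonpositive sum. Hence, for $0\le s\le N$,
$$\sum_{j\le s}\langle\nabla F(w_j),w_j-x\rangle\le2H+\frac{D^2}{2\eta}+\eta\sum_{j\le N}\|\xi_j\|^2-\sum_{j\le s}\langle\xi_j,w_j-x\rangle.$$
By the choice of $\eta$ and Doob's inequality,
$$\mathbb E\max_{0\le s\le N}\sum_{j\le s}\langle\nabla F(w_j),w_j-x\rangle\le V.\tag{8}$$
Taking $x=w^*$ gives $\mathbb E\sum_j\Gamma(w_j)\le V$.

*The audits.* Let $\bar Y_q$ be the mean of $Y$ over block $q$. Taking $x=y$ in (8) gives $\mathbb E\max_r\sum_{q\le r}\bar Y_q\le V/b$. To compare $Y(p_q)$ with $\bar Y_q$, write
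$$Y(w)-Y(w^*)=\langle\nabla F(w)-\nabla F(w^*),w-y\rangle+\langle\nabla F(w^*),w-w^*\rangle.$$
The last term lies in $[0,\Gamma(w)]$. Smoothness and convexity give $\|\nabla F(w)-\nabla F(w^*)\|^2\le2L\Gamma(w)$. Thus $(Y(w)-Y(w^*))^2\le8H\Gamma(w)$.

Given the leader's trajectory, the variables $Y(p_q)-\bar Y_q$ are independent and centered, with total variance at most $\frac{8H}b\sum_j\Gamma(w_j)$. Doob's inequality gives
$$\mathbb E\max_rU_r\le\frac Vb+2\sqrt{\frac{8HV}b}\le3H+\frac{4V}b\le15H+28\nu D\sqrt{N/b}.$$
With (7) and $\gamma\le1/8$, we obtain $\mathbb E[\max_rU_r+\mathcal E]\le\theta/4$.

*Conclusion.* By Markov's inequality, with probability at least $1/2$ we have both $\max_rU_r+\mathcal E\le\theta$ and $\sum_j\Gamma(w_j)\le4V$. In that case the lane does not abort, and $\Gamma(\bar w)\le4V/N$.

By Lemma B.2, a lane draws a good iteration and meets these two conditions with probability at least $1/4$. This event depends only on the lane's own draws and on the honest samples in its own triples. The events of different lanes are therefore independent, and all fail with probability at most $(3/4)^\ell\le\delta$. ∎

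**Lemma B.5 (Selection).** *After a complete cycle, the new incumbent $y'$ satisfies $\mathbb E\Gamma(y')\le2\delta\Gamma(y)+O(V/N)$.*

*Proof.* Let $\mathcal J$ be the event that at least $(\frac12+\gamma)h$ of the iterations drawn in the Select stage are good. It is independent of the candidates. By Lemma B.2 and Hoeffding's inequality, it fails with probability at most $\delta/(3\ell\tau)$.

A judge drawn at a good iteration finishes its probes, because $5\ell N\le u$. The mean of its score is a Riemann sum for
$$F(\bar w)-F(y)=\int_0^1\langle\nabla F(y+s(\bar w-y)),\bar w-y\rangle\,ds.$$
Its expected absolute error is therefore at most $LD^2/N+2\nu D/\sqrt N\le V/N$. On $\mathcal J$, Lemma B.1 bounds the expected error of each median score by $V/(\gamma N)$.

The selected point is worse than the best of $y$ and the candidates by at most twice the largest such error. With Lemma B.4, this gives
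$$\mathbb E[\Gamma(y')\mathbf 1_{\mathcal J}]\le\delta\Gamma(y)+\frac{4V}N+\frac{2\ell V}{\gamma N}.$$
Outside $\mathcal J$, we bound $\Gamma(y')$ by the sum of $\Gamma$ over $y$ and all candidates. By Lemma B.3,
$$\mathbb E[\Gamma(y')\mathbf 1_{\mathcal J^c}]\le\frac\delta{3\ell\tau}\Big((2\ell+1)\Gamma(y)+\frac{2\ell b\theta}N\Big)\le\delta\Gamma(y)+\frac\theta N.$$
Finally, $\theta=O(V)$. ∎

### B.3 Proof of Theorem 4.1

We now remove the conditioning. When $D\|e\|>H$, every point has $\Delta\le D\|e\|$. Otherwise the lemmas above apply, and (6) converts $\Gamma$ to $\Delta$. In both cases the conversion costs $O(D\|e\|)$ per point, which (5) controls. Let $y_n$ be the incumbent of the cycle that starts after iteration $n$, and put
$$\epsilon(n)=\frac{H\kappa^2}n+\frac{D(\sigma\sqrt m+\nu\kappa)}{\sqrt n}.$$

**The final loss.** Lemma B.5 and (4) give
$$\mathbb E\Delta(y_{C^3n})\le2\delta\,\mathbb E\Delta(y_n)+O(\epsilon(n)).$$
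We have $\epsilon(n)\le C^3\epsilon(C^3n)$, $2\delta C^3=1/2$ and $\Delta(x_0)\le H=O(\epsilon(n_0))$. By induction, $\mathbb E\Delta(y_n)=O(\epsilon(n))$ in every cycle. If $T>n_0$, the last cycle has $n\ge T/C^3$, which proves the first bound. If $T\le n_0$, both bounds follow from $\Delta\le H$.

**The served loss.** Each probe serves at most one model other than $y$. In one cycle, a lane serves each $w_j$ at most once to its leader, and each $p_r$ at most $m$ times. It also serves at most $\min\{h,m\}N$ points on the segment from $y$ to $\bar w$, each with $\Gamma\le\Gamma(y)+\Gamma(\bar w)$.

By Lemma B.3 and $mN\le n$, the conditional expected sum of $\Gamma$ over the cycle is $O(n\Gamma(y)+(m+hb)\theta)$. By (4), $\theta=O(H+\nu D\sqrt{n/(m\tau)})$. Using $m\le\kappa^2$ and $b\le2m\tau/\kappa^2$, the expected sum of $\Delta$ over the cycle is
$$O\Big(n\epsilon(n)+\frac{hHm\tau}{\kappa^2}+\frac{h\nu D\sqrt{m\tau n}}{\kappa^2}\Big).$$
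This also holds for a cycle cut off by the horizon. Indeed, an incomplete Anchor stage serves only $y$, and Lemma B.3 does not need the later stages to be complete.

The first $n_0$ iterations and iteration $T$ cost $O(H\kappa^2)$. There are $O(\log T)$ cycles, $n$ grows geometrically, and $h=O(\log\tau)$. Summing and dividing by $T$ proves the second bound. ∎

### B.4 The Delay-Ratio Assumption

Suppose that Assumption 5 is replaced by the bound $K$ of Remark 2.1. Run Algorithm 1 with $\tau=\lceil2Km/\gamma\rceil$, and cancel any audit probe that misses its deadline.

We used Assumption 5 only to ensure that audits are answered in time. A worker with $s\ge\gamma n/m$ of the first $n$ reports has two consecutive arrivals at most $n/(s-1)\le2m/\gamma$ apart. Its delay thus never exceeds $\tau$, and it answers every audit in time.

The remaining workers have total weight at most $\gamma$. The honest workers above this threshold therefore have weight at least $1-\lambda-\gamma\ge\frac12+\gamma$. Restricting the sum in $\mathcal E$ to them leaves the rest of the proof unchanged. ∎
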